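# Maximal mutual information for neurons with lognormal activities and synaptic weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy tails in firing rates and synaptic weights have been predicted to raise the information transmitted by a linear neuron, and even to make it infinite. We determine how large it can be for $n$ synapses with lognormal rates and lognormal weights that are independent of the rates. Means and variances are free, but the signal-to-noise ratio of the logarithms is at most a fixed $s$. If this bound holds in every direction of input space, the supremum over all correlations is $\frac{s}{1+s}(\ln n-\frac12\ln\ln n)+O(1)$ nats, whereas the Gaussian expression stays bounded. If the weights are independent and the bound holds only synapse by synapse, the supremum is $\max\{\frac12,\frac{s}{1+s}\}\ln n+O(\ln\ln n)$. In this second setting, heavy tails improve on the Gaussian leading term $\frac12\ln n$ exactly when $s>1$, and always by a factor below two. The neuron that realizes the advantage has extremely unequal variances, and in the first setting we prove this to be necessary.

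**Keywords:** mutual information, lognormal sums, neuronal information, synaptic heterogeneity.

## I. Introduction

Firing rates and synaptic weights in the cerebral cortex range over orders of magnitude, and both are well fitted by lognormal distributions [1]. Chwiłka and Karbowski [2] asked what such tails do to the mutual information (MI) of the linear neuron

$$Y=\sum_{j=1}^n w_jf_j, \tag{1}$$

where the rates $f$ are the signal and the random weights $w$ are the noise. They approximated $(f,Y)$ by a jointly lognormal vector. The resulting formula generally exceeds its Gaussian counterpart, and it diverges at finite variances. A related approximation is used in Ref. [3].

The exact MI, denoted $I(f;Y)$, is finite, because it cannot exceed the MI between the Gaussian vectors $\ln f$ and $\ln f+\ln w$. That bound is in general linear in $n$, and a single real number could in principle carry this much. It therefore leaves open how large the advantage of heavy tails can be.

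In this paper we answer that question without approximating the law of $Y$. Let $\ln f$ and $\ln w$ be independent Gaussian vectors with arbitrary means and covariance matrices $\Sigma_f\succeq0$ and $\Sigma_w\succ0$. Ref. [2] interprets the ratio of log-variances as a signal-to-noise ratio. There are two natural ways to bound it by $s>0$:

- In the *spectral class*, $\Sigma_f\preceq s\Sigma_w$. Both matrices are otherwise arbitrary.
- In the *synaptic class*, $\Sigma_w$ is diagonal and $(\Sigma_f)_{jj}\le s(\Sigma_w)_{jj}$ for all $j$. Correlations between rates are arbitrary.

Let $I_{\rm sp}(n,s)$ and $I_{\rm syn}(n,s)$ be the suprema of $I(f;Y)$, in nats, over these classes. Put $r=s/(1+s)$ and $\psi(x)=x-\frac12\ln(1+x)$. We prove that, with an absolute constant $C$ and for all $n$ and $s$,

$$\big|I_{\rm sp}(n,s)-r\,\psi(\ln n)\big|\le C\ln(2+s). \tag{2}$$

We also prove that, for fixed $s$ and $n\to\infty$,

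$$I_{\rm syn}(n,s)=\max\{\tfrac12,r\}\ln n+O(\ln\ln n). \tag{3}$$

The corresponding Gaussian maxima are $\frac12\ln(1+s)$ and $\frac12\ln(1+ns)$.

Our third result concerns heterogeneity. Let $\sigma_j^2$ be the variance of $\ln(w_jf_j)$. Every neuron in the spectral class with $\max_j\sigma_j/\min_j\sigma_j\le\kappa$ satisfies

$$I(f;Y)\le r\,\psi(\ln m)+C\ln(2+s),\qquad m=\min\{n,\lceil\ln(2n\kappa)\rceil\}. \tag{4}$$

For $\kappa\ge n$, this bound is attained up to an error of the same size.

The closest earlier results that we know concern discrete outputs. By strong data processing [4], an $m$-valued function of a noisy Gaussian vector retains at most $r\ln m$ nats, and binary outputs are treated in Ref. [5]. Our lower bound borrows the idea of transmitting the index of a threshold crossing from distributed estimation [6]. One step of Appendix D is related to the bound on selection bias in Ref. [7]. The role of the order of magnitude of the output is familiar from noncoherent fading channels [8]. The main new work lies in the upper bounds, where the output is continuous and has unlimited range.

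## II. Preliminaries

Below, $C$ is an absolute constant that may change between lines, and $L=\lceil\ln(2n)\rceil$. We write $v_j=w_jf_j$ and $\mathbb E[\xi;A]=\mathbb E[\xi\mathbf 1_A]$. The standard normal density is $\varphi$.

### A. Normal forms of the neuron

Put $\Sigma=\Sigma_f+\Sigma_w$. In the spectral class $\Sigma_f\preceq r\Sigma$. Hence the fluctuation of $\ln w$ splits into independent Gaussian parts with covariances $r\Sigma-\Sigma_f$ and $(1-r)\Sigma$. Add the first part to the fluctuation of $\ln f$, and call the sum $\sqrt r\,\Sigma^{1/2}Z$. Then $f\to Z\to Y$ is a Markov chain, so $I(f;Y)\le I(Z;Y)$, and

$$v_j=e^{\mu_j+u_j\cdot X},\qquad X=\sqrt r\,Z+\sqrt{1-r}\,W. \tag{5}$$

Here $Z$ and $W$ are independent standard Gaussian vectors in $\mathbb R^n$. The rows $u_j$ of $\Sigma^{1/2}$ are linearly independent, and $|u_j|=\sigma_j$.

In the synaptic class we split each weight separately. Again $I(f;Y)\le I(Z;Y)$, now with

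$$v_j=e^{\mu_j+\sigma_jX_j},\qquad X=\sqrt r\,Z+\sqrt{1-r}\,W. \tag{6}$$

The vector $W$ is standard and independent of $Z$. The centered Gaussian vector $Z$ has unit variances and arbitrary correlations.

### B. Properties of mutual information

We denote discrete entropy by $H$ and differential entropy by $h$. For discrete $Q$, the chain rule [9] gives

$$I(Z;Y)\le I(Z;Q)+I(Z;Y|Q),\qquad I(Z;Q)\le I(Z;Y)+H(Q|Y). \tag{7}$$

It also shows that additional conditioning on $Q$ changes any MI by at most $H(Q)$. For an integer variable $K$ and a real variable $\Theta$, comparison with a two-sided exponential law gives

$$H(K)\le\ln(1+\mathbb E|K|)+3,\qquad h(\Theta)\le\ln(1+\mathbb E|\Theta|)+3. \tag{8}$$

We also use the lower semicontinuity of MI under convergence in distribution, and the entropy power inequality $e^{2h(\sum\xi_j)}\ge\sum e^{2h(\xi_j)}$ for independent $\xi_j$.

### C. Gaussian and log-concave inequalities

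The following facts are known. In (G2) and (G3), $X$ and $Z$ are as in Eq. (5), and $B$ is a Borel set.

- **(G1)** Marginals of log-concave functions are log-concave [10].
- **(G2)** Let $\Psi$ be continuous and convex on $[0,1]$. For given $\mathbb P(X\in B)$, half-spaces maximize $\mathbb E\,\Psi(\mathbb P(X\in B|Z))$. This is Borell's theorem [11], in the form of Theorem 5.1 of Ref. [5].
- **(G3)** $\mathbb E\ln\mathbb P(X\in B|Z)\ge(1+s)\ln\mathbb P(X\in B)$. This is reverse hypercontractivity [12] with exponents $0$ and $1-r$.
- **(G4)** A real variable $\xi$ with a log-concave density satisfies $\mathbb P(|\xi|\le t\,\mathbb E|\xi|)\le Ct$ [13].
- **(G5)** Let $\xi$ be standard normal and $\mathbb P(\xi>t)=e^{-\ell}$. The usual Mills ratio estimates give $|t_+^2/2-\psi(\ell)|\le C$ and $\mathbb E[\xi^2|\xi>t]\le t_+^2+2$. For $t\ge0$, the overshoot $\xi-t$, given $\xi>t$, has density at most $1+t$ and mean at most $C/(1+t)$.

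Note also that $\frac12\le\psi'\le1$ on $[0,\infty)$.

## III. Lower bounds on MI in specific networks

### 1. Case of synchronous inputs with low variability

Let $\ln f_j=\sigma\sqrt s\,Z_0$ and $\ln w_j=\sigma W_j$, with independent standard normal $Z_0,W_1,\dots,W_n$. As $\sigma\to0$, the variable $(Y-n)/\sigma$ tends to $n\sqrt s\,Z_0+\sum_jW_j$. By lower semicontinuity,

$$I_{\rm syn}(n,s)\ge\tfrac12\ln(1+ns). \tag{9}$$

### 2. Case of independent inputs with geometrically growing variances

Let all $Z_j$ and $W_j$ be independent standard normal variables, and put $X_j=\sqrt rZ_j+\sqrt{1-r}W_j$. Choose thresholds $T_j\ge0$ with $\mathbb P(X_j>T_j)=1/(j+1)$, and set

$$\sigma_j=n2^j,\qquad \ln f_j=\sigma_j\sqrt r\,Z_j,\qquad \ln w_j=\sigma_j(\sqrt{1-r}\,W_j-T_j). \tag{10}$$

This neuron belongs to both classes. Let $J$ be the largest $j$ with $X_j>T_j$, and let $J=0$ if there is none. A telescoping product shows that $J$ is uniform on $\{0,\dots,n\}$.

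We first show that $J$ is informative. A law with mean vector $a$ has relative entropy at least $|a|^2/2$ with respect to the standard Gaussian law. Since $\mathbb E[Z_j|J=j]\ge\sqrt r\,T_j$, (G5) gives

$$I(Z;J)\ge\frac r{n+1}\sum_{j=1}^n\frac{T_j^2}2\ge r\,\psi(\ln n)-C. \tag{11}$$

The last step uses $\psi'\le1$ and $\sum_{j=0}^n\ln\frac{n+1}{j+1}\le n+1$.

Next we read $J$ from $\ln\ln Y$. Put $\xi_k=(X_k-T_k)_+$. On $\{J=j\}$ with $j\ge1$,

$$\sigma_j\xi_j\le\ln Y\le\ln n+\sum_{k\le j}\sigma_k\xi_k.$$

Condition on $J\ge1$ and let $\Theta=\sqrt L\,\ln Y/\sigma_J$. By (G5), $\sqrt L\,\xi_J$ has density at most $C$, so $\mathbb E\ln^+(1/\Theta)\le C$. Moreover,

$$\mathbb E\Theta\le C+\frac{C\sqrt L}{n}\sum_{j=1}^n\sum_{k\le j}\frac{2^{k-j}}{\sqrt{\ln(k+1)}}\le C.$$

Thus the estimate $\lfloor\log_2(\sqrt L\,\ln Y/n)\rfloor$ of $J$ has error $\lfloor\log_2\Theta\rfloor$, whose mean absolute value is bounded. Specifying whether $J=0$ costs at most $\ln2$, so Eq. (8) gives $H(J|Y)\le C$. By Eqs. (7) and (11),

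$$I(f;Y)=I(Z;Y)\ge r\,\psi(\ln n)-C. \tag{12}$$

Eqs. (9) and (12) prove the lower bounds in Eqs. (2) and (3).

For the sharpness of Eq. (4), apply the construction to $m'=\min\{n,1+\lfloor\log_2\kappa\rfloor\}$ synapses. Give the remaining synapses the same variances as the first, and send their log-means to $-\infty$. If $\kappa\ge n$, then $m'\ge m/C$, and the claim follows by lower semicontinuity.

## IV. Limits on information transfer for neurons

### A. MI in the spectral class

We use the normal form (5). The goal is to show that $Y$ carries little more information than some variable with $3n$ values. This suffices, because every function $Q$ of $X$ with at most $m$ values obeys (Appendix A)

$$I(Z;Q)\le r\,\psi(\ln m)+\tfrac12\ln(1+s)+C. \tag{13}$$

**The code of a convex function.** Let $\Phi$ be a smooth convex function on $\mathbb R^n$ without critical points. Define quantiles by $\mathbb P(\Phi(X)\le q_i)=2^{-i}$, with $q_0=\infty$. For $i\ge1$ put $c_i=q_{i+1}$ and $\delta_i=q_i-q_{i+1}$. Let $\iota$ be the index with $q_\iota<\Phi(X)\le q_{\iota-1}$, so that $\mathbb P(\iota=i)=2^{-i}$. The *code* of $\Phi$ is

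$$D=(\iota,K),\qquad K=\Big\lfloor\log_2\frac{\Phi(X)-c_\iota}{\delta_\iota}\Big\rfloor\ge0.$$

It records only the order of magnitude of the excess over a quantile. Nevertheless, Appendix B shows that it misses little information:

$$I(Z;\Phi(X)\,|\,D)\le\ln(1+s)+C. \tag{14}$$

Write $Y=S+U$, where $S$ sums the $v_j$ with $\sigma_j\le1$ and $U$ sums the others. Both $Y$ and $\Lambda=\ln U$ are convex functions of $X$ without critical points. Unprimed symbols will refer to the code of $Y$, and primed symbols to the code of $\Lambda$. If $U$ is an empty sum, all statements about $\Lambda$ are omitted and the event $A$ below is empty. Appendix C proves

$$\mathbb E\ln^+\frac{|S-c_\iota|}{\delta_\iota}\le CL,\qquad \delta_i'\ge\frac1{128\,n^24^i},\qquad \mathbb EK'\le C\ln(2n\kappa). \tag{15}$$

**Combining the two codes.** Let $A=\{U\ge2|S-c_\iota|\}$. Let $R$ record whether $A$ occurs, together with $D'$ on $A$ and $D$ on $A^c$.

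On $A$ we have $U/2\le Y-c_\iota\le3U/2$. Hence $\Lambda$ and $\iota$ leave at most three possible values of $K$, and

$$
\begin{aligned}
I(Z;D|R)&\le\mathbb P(A)\big[I(Z;\Lambda|D',A)+H(D|\Lambda,A)\big]\\
&\le I(Z;\Lambda|D')+\ln2+H(\iota)+\ln3.
\end{aligned}
$$

Applying Eq. (14) to both $Y$ and $\Lambda$ yields

$$I(Z;Y)\le I(Z;R)+2\ln(1+s)+C. \tag{16}$$

**Compressing $R$.** Let $V$ be the largest $\ln v_j$ among the terms of $U$, and let $J$ be its index. Then $V\le\Lambda\le V+L$. We distinguish three events.

(i) On $A^c$ we have $Y-c_\iota\le3|S-c_\iota|$. The first estimate in Eq. (15) gives $\mathbb E[K;A^c]\le CL$.

(ii) On $A_1=A\cap\{V-c'_{\iota'}<L\}$ we have $2^{K'}\le2L/\delta'_{\iota'}$. The second estimate gives $\mathbb E[K';A_1]\le CL$.

(iii) On $A_2=A\setminus A_1$, the quantity $\Lambda-c'_{\iota'}$ lies between $V-c'_{\iota'}$ and twice that value. The set $\{J=j\}$ is convex and $V$ is affine on it. By (G1), $V$ has a log-concave density given $J=j$. Put

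$$a_{ij}=\mathbb E\big[|V-c_i'|\,\big|\,J=j\big],\qquad \Xi_i=|V-c_i'|/a_{iJ}.$$

Then $\mathbb E\Xi_i=1$, and (G4) gives $\mathbb P(\Xi_i\le t)\le Ct$. Hence $\mathbb E\ln^2\Xi_i\le C$. By the Cauchy–Schwarz inequality, $\mathbb E|\ln\Xi_{\iota'}|\le C\sum_i2^{-i/2}$. Therefore the integer

$$K''=K'-\lfloor\log_2(a_{\iota'J}/\delta'_{\iota'})\rfloor$$

satisfies $\mathbb E[|K''|;A_2]\le C$.

Let $Q$ record which of the three events occurs, together with $K\bmod L$, $K'\bmod L$, or $J$, respectively. It takes at most $2L+n\le3n$ values.

The variable $R$ is determined by $Q$, $\iota$, $\iota'$ and one further integer, namely $\lfloor K/L\rfloor$, $\lfloor K'/L\rfloor$, or $K''$. That integer has bounded mean absolute value, so $H(R|Q)\le C$. Eqs. (7), (13) and (16) now give

$$I(f;Y)\le r\,\psi(\ln n)+\tfrac52\ln(1+s)+C. \tag{17}$$

Together with Eq. (12), this proves our first main result, Eq. (2).

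For Eq. (4), put $L'=\lceil\ln(2n\kappa)\rceil$. Let $Q$ instead record whether $A$ occurs, together with $K\bmod L'$ on $A^c$ and $K'\bmod L'$ on $A$. It takes at most $2L'$ values. By (i) and the third estimate in Eq. (15), we again have $H(R|Q)\le C$. Thus Eq. (17) also holds with $L'$ in place of $n$, which proves Eq. (4).

### B. MI in the synaptic class

We now use the normal form (6), with $n\ge3$. Here and in Appendix D, the constant $C$ may depend on $s$. The variable $\Omega=1+\max_j|X_j|+\max_j|W_j|$ satisfies $\mathbb E\Omega\le C\sqrt L$ and $\mathbb P(\Omega>L)\le C/L$.

Let $\epsilon_j$ be the largest integer power of $2$ not exceeding $\min(\sigma_j,1)$, and put

$$g_j=\epsilon_jv_j,\qquad M=\lfloor\max_j\ln g_j\rfloor,\qquad \Gamma=\ln\frac{\|g\|_1}{\|g\|_2}\in[0,\tfrac12\ln n].$$

We bound the two terms in $I(Z;Y)\le I(Z;Y|M)+I(Z;M)$. The first can be large when many synapses share the output, and the second when a few dominate it.

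**Information at a known scale.** Let $c=\sum_{\sigma_j\le1/L}e^{\mu_j}$. If $\sigma_j\le1/L$, then $|v_j-e^{\mu_j}|\le2g_j\Omega e^{\Omega/L}$. Otherwise $v_j\le2Lg_j$. Hence

$$|Y-c|\le2L\Omega e^{\Omega/L}\|g\|_1.$$

Define $\Theta=\operatorname{sign}(Y-c)\ln(1+e^{-M}|Y-c|)$. Since $1\le e^{-M}\|g\|_1\le en$,

$$\mathbb E|\Theta|\le\mathbb E\ln\|g\|_1-\mathbb EM+C\ln L\le CL.$$

A change of variables and Eq. (8) give

$$h(Y|M)=h(\Theta|M)+\mathbb EM+\mathbb E|\Theta|\le\mathbb E\ln\|g\|_1+C\ln L.$$

To bound $h(Y|Z,M)$ from below, condition on $Z$ and on all the integers $\lfloor\epsilon_j^{-1}\ln g_j\rfloor$. These integers determine $M$. Under this conditioning the $W_j$ are independent, and each is a standard normal variable restricted to an interval of length

$$\lambda_j=\epsilon_j\sqrt{1+s}/\sigma_j\le\sqrt{1+s}.$$

Let $d_j\le|W_j|$ be the distance of that interval from zero. On a subinterval of length $\min\{\lambda_j/2,1/(1+d_j)\}$ we have $\varphi\ge e^{-3/2}\varphi(d_j)$. The conditional density of $W_j$ is therefore at most $C(1+d_j)/\lambda_j$.

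Across the interval, $v_j$ varies by at most a factor $e$. Its conditional density is thus at most $C\Omega/g_j$, where $\Omega$ and $g_j$ may be evaluated at any point compatible with the conditioning. The entropy power inequality gives $h(Y|Z,M)\ge\mathbb E\ln\|g\|_2-\mathbb E\ln(C\Omega)$. Consequently,

$$I(Z;Y|M)\le\mathbb E\Gamma+C\ln L. \tag{18}$$

**Information in the scale.** Write $\ln g_j=\nu_j+\sigma_jX_j$, and call synapse $j$ *steep* if $\sigma_j>L^2$. Let $V$ be the largest $\ln g_j$ over steep synapses. Let $\nu_*$ be the largest $\nu_j$ over the others, and put $\theta=\nu_*+L^3+L$. Empty maxima are $-\infty$.

If $V>\theta$, let $J$ be the steep index attaining $V$, and put $\xi=X_J$. Otherwise put $J=\xi=0$. With $p=\mathbb P(J\ne0)$, Appendix D shows that

$$I(Z;J,\xi)\le p\,r\ln n+C\ln L. \tag{19}$$

The largest non-steep $\ln g_j$, if there is one, lies within $L^2\Omega$ of $\nu_*$. Hence $\mathbb E|M-\max(V,\theta)|\le CL^3$. Since $\max(V,\theta)$ is a function of $(J,\xi)$, Eqs. (7) and (8) give

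$$I(Z;M)\le p\,r\ln n+C\ln L. \tag{20}$$

**Competition between the two terms.** Let $N$ count the steep synapses with $\ln g_j>V-L$. On $\{J\ne0,\ \Omega\le L\}$, every other synapse has $g_j\le e^{V-L}\le e^V/n$. On this event, therefore, $\Gamma\le\ln(1+N)$.

For steep $j$, increase $W_j$ by $L\sqrt{1+s}/\sigma_j\le\sqrt{1+s}/L$. This raises $\ln g_j$ by $L$ and leaves the other synapses unchanged. It maps $\{\ln g_j>V-L,\ |W_j|\le L\}$ into the event that $j$ attains $V$. On the former event it changes the Gaussian density by at most a factor $C$. Summing over $j$ gives $\mathbb E[N;\Omega\le L]\le C$, and hence

$$\mathbb E\Gamma\le\tfrac12(1-p)\ln n+C.$$

With Eqs. (18) and (20), we obtain

$$I(f;Y)\le\Big[p\,r+\frac{1-p}2\Big]\ln n+C\ln L. \tag{21}$$

The bracket is at most $\max\{\frac12,r\}$. Together with Eqs. (9) and (12), this proves our second main result, Eq. (3).

### C. Comparison with Gaussian MI and implications for cortical neurons

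The Gaussian expression of Ref. [2] is $I_g=-\frac12\ln(1-\varrho^2)$, where $\varrho^2$ is the fraction of the variance of $Y$ explained by linear regression on $f$. In the spectral class, Gebelein's inequality $\operatorname{Var}\mathbb E[Y|Z]\le r\operatorname{Var}Y$ [14] gives $\varrho^2\le r$. Thus $I_g\le\frac12\ln(1+s)$. By Eq. (2), the exact MI can exceed it by an amount that grows without bound in $n$.

The synaptic class lies in the spectral class with parameter $ns$, so there $I_g\le\frac12\ln(1+ns)$. The synchronous network approaches this value. By Eq. (3),

$$\lim_{n\to\infty}\frac{I_{\rm syn}(n,s)}{\frac12\ln(1+ns)}=\max\Big\{1,\frac{2s}{1+s}\Big\}. \tag{22}$$

For $s\le1$, synchronous inputs with low variability are already optimal to leading order. The cortical estimates used in Ref. [2] give $s=\ln2.5/\ln2.4\approx1.05$, for which the limit in Eq. (22) is about $1.02$.

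The neuron in Eq. (10) is an extremal example and is far from physiological. In the spectral class this is unavoidable. By Eq. (4), coming within a constant of the supremum at fixed $s$ requires $\kappa$ to be exponential in $n$.

At the other extreme, the model of Ref. [2] has identical synapses and log-rate correlations $\gamma^{|i-j|}$. For $|\gamma|<1$, it lies in the spectral class with $\kappa=1$ and $s=\frac{\sigma_f^2}{\sigma_w^2}\frac{1+|\gamma|}{1-|\gamma|}$. Its exact MI is therefore at most $r\ln L+C\ln(2+s)$, however large the variances are.

## V. Conclusions

At a fixed signal-to-noise ratio, lognormal tails can give a linear neuron an unbounded advantage over the Gaussian expression, but the total information is at most logarithmic in the number of synapses. We found its supremum to within a constant in the spectral class, and to within $O(\ln\ln n)$ in the synaptic class. In the latter class, the leading-order optimum passes at $s=1$ from averaging synchronous inputs to identifying one dominant synapse.

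We have not evaluated the constants. The second-order term in Eq. (3) remains open, as does the sharp form of Eq. (4) when $\kappa$ is small.

## Appendix A: Proof of Eq. (13)

Let $p_k=\mathbb P(Q=k)$ and $\Psi(t)=t\ln t$. Then

$$I(Z;Q)=\sum_k\big[\mathbb E\,\Psi(\mathbb P(Q=k|Z))-\Psi(p_k)\big].$$

By (G2), the $k$-th term does not decrease if we replace $\{Q=k\}$ by a half-space $\{X_1>t_k\}$ of probability $p_k$. It then equals $p_k$ times the relative entropy of the law of $Z_1$ given $X_1>t_k$, with respect to the standard normal law.

Given $X_1$, the variable $Z_1$ is normal with mean $\sqrt rX_1$ and variance $1-r$. By convexity of relative entropy and (G5), that relative entropy is at most

$$\frac r2\,\mathbb E[X_1^2|X_1>t_k]+\frac12\ln(1+s)\le r\,\psi\Big(\ln\frac1{p_k}\Big)+\frac12\ln(1+s)+C.$$

Finally, $\psi(\ln\frac1{p_k})\le\psi(\ln m)+\ln^+\frac1{mp_k}$ and $\sum_kp_k\ln^+\frac1{mp_k}\le1$. ∎

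## Appendix B: Proof of Eq. (14)

Let $G_z(y)=\mathbb P(\Phi(X)\le y|Z=z)$. The epigraph of $\Phi$ is convex, so $G_z$ is log-concave by (G1). Put

$$\ell_i(z)=-\ln G_z(c_i),\qquad \pi_z(i,k)=G_z(c_i+2^{k+1}\delta_i)-G_z(c_i+2^{k-1}\delta_i).$$

If $D=(i,k)$, then $y=\Phi(X)$ lies in $[c_i+2^k\delta_i,\,c_i+2^{k+1}\delta_i)$. Let $y_-=c_i+2^{k-1}\delta_i$. We use the concavity of $\ln G_z$ and the inequality $a\ln(a/b)\le(a-b)(1+\ln(a/b))$ for $a\ge b>0$. They give

$$G_z'(y)\le\frac{G_z(y)}{y-y_-}\ln\frac{G_z(y)}{G_z(y_-)}\le\frac{2\,\pi_z(i,k)\,(1+\ell_i(z))}{2^k\delta_i}.$$

Conditional MI is at most the mean relative entropy with respect to any reference law that depends only on $D$. Taking the uniform law on the interval above, we get

$$I(Z;\Phi(X)|D)\le\ln2+\mathbb E\ln\frac{\pi_Z(D)}{\mathbb P(D|Z)}+\mathbb E\ln(1+\ell_\iota(Z)).$$

For each $i$ we have $\sum_k\pi_z(i,k)\le2$, so $\sum_{i,k}2^{-i}\pi_z(i,k)\le2$. By Jensen's inequality, the first expectation is at most $\ln2+\mathbb E\iota\,\ln2=3\ln2$.

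For the second expectation, note that $1+\ell_\iota\le2^\iota(1+\sum_i2^{-i}\ell_i)$. By (G3), $\mathbb E\ell_i(Z)\le(1+s)(i+1)\ln2$. Jensen's inequality therefore bounds it by $2\ln2+\ln[1+3(1+s)\ln2]$. ∎

## Appendix C: Proof of Eq. (15)

Let $F$ be a sum of some of the functions $v_j(x)=e^{\mu_j+u_j\cdot x}$. Suppose that $B=\{a<F\le a+\delta\}$ has Gaussian probability $p>0$, and put $b=16n^2\delta/p^2$. We claim that some $x_0\in B$ satisfies

$$|\nabla F(x_0)|\le b,\quad \Delta F(x_0)\le b,\quad |x_0|^2\le\frac{8n}p,\quad \max_j\frac{|u_j\cdot x_0|}{\sigma_j}\le\sqrt{2\ln\frac{16n}p}. \tag{C1}$$

Here $\Delta F=\sum\sigma_j^2v_j$, with the sum over the terms of $F$.

On a line parallel to the $k$-th axis, $F$ has at most two monotone pieces. Thus $|\partial_kF|$ integrates to at most $2\delta$ over the part of the line in $B$. Since $\varphi\le\frac12$, we get $\mathbb E[|\nabla F|;B]\le n\delta$.

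Put $\eta=4n\delta/p\le b$. Because $\partial_kF$ is monotone on each such line, the same argument gives $\mathbb E[\Delta F;|\nabla F|\le\eta]\le n\eta$. By Markov's inequality, each of the sets $B\cap\{|\nabla F|>\eta\}$ and $\{|\nabla F|\le\eta,\ \Delta F>b\}$ has probability at most $p/4$. Each of the last two conditions in Eq. (C1) fails with probability at most $p/8$. These probabilities sum to less than $p$, which proves the claim.

*First estimate.* Take $F=S+U$, $a=c_i$, $\delta=\delta_i$ and $p=2^{-i-1}$. The terms of $U$ have $\sigma_j>1$, so both $U(x_0)$ and $|\nabla U(x_0)|$ are at most $\Delta F(x_0)\le b$. Hence $|S(x_0)-c_i|\le2b$ and $|\nabla S(x_0)|\le2b$.

Let $t=\max_j|u_j\cdot(X-x_0)|/\sigma_j$. The terms of $S$ have $\sigma_j\le1$, so the first-order Taylor remainder of $S$ at $x_0$ is at most $bt^2e^t/2$. It follows that

$$|S(X)-c_i|\le3b\,(1+|X-x_0|)\,e^{2t}.$$

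Divide by $\delta_i$, take logarithms and put $i=\iota$. The estimate follows from Eq. (C1), together with $\mathbb E\iota=2$, $\mathbb E|X|\le\sqrt n$ and $\mathbb E\max_j|u_j\cdot X|/\sigma_j\le\sqrt{2L}$.

*Second estimate.* Take $F=U$, $a=e^{c_i'}$ and $\delta=a(e^{\delta_i'}-1)$. Then $a<U(x_0)\le\Delta U(x_0)\le b$. This says that $e^{\delta_i'}-1\ge(64n^24^i)^{-1}$, which implies the estimate.

*Third estimate.* The variable $V$ of Sec. IV A has density at most $n/\sigma_{\min}$, and $0\le\Lambda-V\le L$. Therefore $2^{-i-1}\le n(\delta_i'+L)/\sigma_{\min}$. With the second estimate, this gives $\sigma_{\min}/\delta_i'\le Cn^48^i$.

The function $\Lambda$ is $\sigma_{\max}$-Lipschitz, and the point $x_0$ just found has $\Lambda(x_0)\le c_i'+\delta_i'$. On $\{\iota'=i\}$ we thus have

$$2^{K'}\le1+C\kappa n^48^i|X-x_0|.$$

Taking logarithms and expectations completes the proof. ∎

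## Appendix D: Proof of Eq. (19)

We may assume that some synapse is steep. Let $\pi_j(x)$ be the joint density of $(J,\xi)$ for $j\ne0$, and put

$$\eta=\mathbb E[-\ln\pi_J(\xi);J\ne0].$$

Compare $\pi_j(x)$ with $e^{-|x|/L}/(2nL)$, whose total mass over $j$ and $x$ is at most one. The inequality $\ln t\le t$ gives

$$\eta\le p\ln(2nL)+\mathbb E|\xi|/L+1\le p\ln n+C\ln L. \tag{D1}$$

Fix a steep $j$ and a level $y$. Let $B$ be the event that $\ln g_k\le y$ for all other steep $k$, and define

$$\phi(x)=\varphi(x)\,\mathbb P(B|X_j=x).$$

If $y=\nu_j+\sigma_jx>\theta$, then $\pi_j(x)=\phi(x)$. By (G1), the second factor of $\phi$ is log-concave, so $(\ln\phi)''\le-1$. This has two consequences:

$$\tfrac12\big[(\ln\phi)'(x)\big]^2\ge\ln\frac{\max\phi}{\phi(x)},\qquad \sqrt{2\pi}\,\max\phi\ge\mathbb P(B)\ge G(y).$$

Here $G$ is the distribution function of $V$, and derivatives are taken at fixed $y$.

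The event $B$ does not involve $W_j$, because the weights are independent. Hence

$$\phi(x)=\frac1{\sqrt{1-r}}\,\mathbb E\Big[\varphi\Big(\frac{x-\sqrt r\,Z_j}{\sqrt{1-r}}\Big);B\Big].$$

Differentiating in $x$, and then setting $y=\nu_j+\sigma_jx$, gives

$$\mathbb E[W_j\,|\,J=j,\xi=x]=-\sqrt{1-r}\,(\ln\phi)'(x).$$

Jensen's inequality and $\mathbb E\ln G(V)=-1$ now yield

$$\tfrac12\mathbb E[W_J^2;J\ne0]\ge(1-r)\eta-C. \tag{D2}$$

On $\{J\ne0\}$, the conditional density of $(J,\xi)$ given $Z$, at the realized point, is at most $\sqrt{1+s}\,\varphi(W_J)$. The atom $J=0$ contributes at most $-(1-p)\ln(1-p)\le1$ to the MI. Therefore

$$I(Z;J,\xi)\le\eta-\tfrac12\mathbb E[W_J^2;J\ne0]+C\le r\eta+C.$$

Eq. (D1) completes the proof. ∎
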